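\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\numberwithin{equation}{section}

\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{The Price of Keeping the Constant in a Maximal Bernstein-type Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}



\maketitle

\begin{abstract}
Kevei and Mason showed that a Bernstein-type inequality for block sums implies its maximal version, with an arbitrarily small loss in the constant in the exponent. For Bernstein terms $g_n(t)=bt(\log n)^{\nu}$, $b>0$, $\nu\geq0$, we show that the loss cannot be removed, even for bounded stationary sequences that satisfy the inequality for all weighted sums. Under this weighted assumption, multiplying $g_n$ by $\kappa_n\geq1$ always allows the constant to be kept if and only if $\kappa_n\geq\frac12\log^*n-O(1)$.

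\textit{AMS Subject Classification:} MSC 60E15; MSC 60F10; MSC 60G10.
\end{abstract}

\section{Introduction}

Given random variables $X_1,X_2,\ldots$ and integers $1\leq k\leq l$, write $S(k,l)=X_k+\cdots+X_l$ and $M(k,l)=\max_{k\leq j\leq l}|S(k,j)|$. Many dependent sequences obey a bound
\begin{equation}
P\{|S(m+1,m+n)|>t\}\leq A\exp\left\{-\frac{at^2}{n+g_n(t)}\right\}
\label{block}
\end{equation}
for all $m\geq0$, $n\geq1$ and $t\geq0$. Here $1/(2a)$ plays the part of the variance. The term $g_n(t)$ is of order $t$ in the classical case, $t\log n$ in the inequality of Adamczak \cite{Ad} for Markov chains, and $t(\log n)^2$ in that of Merlev\`ede, Peligrad and Rio \cite{MPR} for mixing sequences.

Passing from such bounds to bounds on $M$ goes back to M\'oricz \cite{Mo} and to M\'oricz, Serfling and Stout \cite{MSS}; see also Merlev\`ede and Peligrad \cite{MP}. Extending their earlier note \cite{KM1}, Kevei and Mason \cite{KM2} proved the following.

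\begin{thm}
\label{TKM}
Let $g_n(t)\geq0$ be non-decreasing in both $n$ and $t$, and suppose that for each $0<\rho<1$ the infimum of $t^2/(g_n(t)\log t)$ over $\{t:g_n(t)>\rho n\}$ tends to infinity with $n$. If (\ref{block}) holds and $0<c<a$, then for some $C$ and all $m\geq0$, $n\geq1$, $t\geq0$,
\[
P\{M(m+1,m+n)>t\}\leq C\exp\left\{-\frac{ct^2}{n+g_n(t)}\right\}.
\]
\end{thm}

The loss falls on the constant that carries the variance. One would like to take $c=a$, if need be after enlarging the second order term $g_n$. We study this question for
\[
g_n(t)=b_nt,\qquad b_n=b(\log n)^{\nu},\qquad b\geq0,\ \nu\geq0,
\]
where $b_n=b$ if $\nu=0$. These functions meet the conditions of Theorem \ref{TKM}. We allow ourselves much more than (\ref{block}), namely that for all $m\geq0$, $n\geq1$, $t\geq0$ and all non-zero $w\in\mathbb{R}^n$,
\begin{equation}
P\left\{\Big|\sum_{i=1}^nw_iX_{m+i}\Big|>t\right\}\leq A\exp\left\{-\frac{at^2}{\|w\|_2^2+b_n\|w\|_\infty t}\right\}.
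\label{weight}
\end{equation}
The choice $w=(1,\ldots,1)$ gives back (\ref{block}).
\medskip

\noindent\textbf{Example 1.}
Let the $X_i$ be independent and centered, with $|X_i|\leq K$ and $EX_i^2\leq v$. Bernstein's inequality is (\ref{weight}) with $A=2$, $a=1/(2v)$, $b=K/(3v)$ and $\nu=0$. Here Doob's inequality yields the maximal version with no loss at all.
\smallskip

\noindent\textbf{Example 2.}
Let $X_i=f(Z_i)$, where $Z_1,Z_2,\ldots$ is a stationary Markov chain with an absolute $L^2$ spectral gap and $f$ is bounded and centered. Applied to the functions $w_if$, Theorem 1.1 of Jiang, Sun and Fan \cite{JSF} gives (\ref{weight}) with $A=2$, $\nu=0$ and explicit $a$ and $b$.
\medskip

We show that even under (\ref{weight}) no constant multiple of $g_n$ suffices when $b>0$, and we find the multiple that does. For $x\geq0$ let $\log^*x$ be the number of times the natural logarithm must be applied to $x$ to reach a value at most $1$.

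\begin{thm}
\label{T1}
Let $A\geq2$, $a>0$, $b>0$, $\nu\geq0$ and $\kappa_n\geq1$, $n\geq1$. Consider the assertion that for all $m\geq0$, $n\geq1$ and $t\geq0$,
\begin{equation}
P\{M(m+1,m+n)>t\}\leq C\exp\left\{-\frac{at^2}{n+\kappa_nb_nt}\right\}.
\label{max}
\end{equation}

\noindent(i) If $\inf_n(\kappa_n-\frac12\log^*n)>-\infty$, then (\ref{weight}) implies (\ref{max}), with $C$ depending only on $A,a,b,\nu$ and this infimum.

\noindent(ii) If $\inf_n(\kappa_n-\frac12\log^*n)=-\infty$, then there are a stationary, irreducible and aperiodic Markov chain $Z_1,Z_2,\ldots$ on a countable set and a function $f$ with $|f|\leq1$ and $Ef(Z_1)=0$, such that $X_i=f(Z_i)$ satisfies (\ref{weight}), while (\ref{max}) fails for every $C$.
\end{thm}

In particular, Theorem \ref{TKM} is false with $c=a$ for each of the three orders of $g_n$ mentioned above. Part (i), with $\kappa_n=1+\frac12\log^*n$, gives a better exponent than Theorem \ref{TKM} when $b_nt\log^*n=o(n)$, though not for all $t$.

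The same arguments identify the second order term of the worst possible tail.

\begin{thm}
\label{T2}
Let $A\geq2$, $a>0$, $b\geq0$ and $\nu\geq0$. Denote by $Q(n,t)$ the supremum of $P\{M(1,n)>t\}$ over all sequences satisfying (\ref{weight}), and put $\delta=ab_nt^3/n^2$. Then for all $n\geq1$ and $t>0$,
\begin{equation}
\log Q(n,t)=-\frac{at^2}{n}+\frac{\delta}{2}\,(\log^*n-\log^*\delta)^++O(1+\delta),
\label{Q}
\end{equation}
where the implied constant depends only on $A,a,b$ and $\nu$.
\end{thm}

The upper bounds are proved by chaining. General chaining bounds for processes with Bernstein increments, such as those of Baraud \cite{Ba} and Dirksen \cite{Di}, multiply the variance by a numerical constant and so cannot detect this effect. We work in windows of length of order $n^2/t^2$, as is usual for Gaussian extremes \cite{Pi}, and we test each link of the chain together with the long sum that precedes it. A chain of about $\log^*n$ links is enough, and each link costs about $\delta/2$.

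For the lower bounds we attach a narrow peak to the end of a rare, long stretch of constant drift. The peak is a sum of about $\log^*n$ layers, which live on such different scales that any given weight vector can profit from essentially only one of them. The maximum collects them all. Each layer is a dyadic version of the kernel $1/(x-y)$ that underlies Menshov's example \cite{Me} of a divergent orthogonal series.

\section{Proof of Theorem \ref{T1}}

Multiplying the $X_i$ and $t$ by $\sqrt{2a}$ and dividing $b$ by $\sqrt{2a}$ reduces both theorems to the case $a=1/2$, and leaves $\delta$ unchanged. (The function $f$ constructed below can be made uniformly as small as we wish.) So in the proofs $a=1/2$, and for $t>0$ we write
\[
\lambda=\frac tn,\qquad L=\frac{t^2}{2n},\qquad\delta=b_n\lambda L.
\]
Adding up the bounds for the $n$ partial sums, we see that (\ref{weight}) implies
\begin{equation}
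P\{M(1,n)>t\}\leq nA\exp\left\{-\frac{t^2}{2(n+b_nt)}\right\}\leq nA\e^{-L+\delta}.
\label{union}
\end{equation}

\subsection*{Proof of part (i)}

Put $\ell_0=n$ and $\ell_j=\log\ell_{j-1}$. We shall use the condition
\begin{equation}
\beta\leq\tfrac14\quad\text{and}\quad L\beta^2\leq1,\qquad\text{where }\beta=b_n\lambda(\log n)^2.
\label{small}
\end{equation}
It holds for all $t\leq n^{7/10}$ once $n$ is large, and for all $t$ if $b=0$.

\begin{prop}
\label{Pup}
Assume (\ref{weight}) and (\ref{small}), and let $q\geq1$ be an integer with $\ell_q\geq\e$. Then
\[
P\{M(1,n)>t\}\leq\e^{15}A\,\ell_q^5\exp\left\{-L+\frac{q+3}{2}\,\delta\right\}.
\]
\end{prop}

\begin{proof}
For a bounded measurable function $w$ on $(0,n]$ let
\[
X(w)=\sum_{i=1}^nX_i\int_{i-1}^iw(u)\,du.
\]
Averaging over unit intervals increases neither norm, so (\ref{weight}) holds for $X(w)$ with the $L^2$ and $L^\infty$ norms of $w$.

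We first linearize the exponent. Let $0\leq\gamma\leq1/4$ and $z=1+\gamma/2+\gamma^2$. Then $z^2\leq1+\gamma+3\gamma^2\leq1+2\gamma$, whence $z-\gamma z^2/2\geq1$. For $v>0$ and $s\geq0$ we get
\[
\frac{s^2}{2(v+\gamma s)}\geq zs-\frac{z^2}{2}(v+\gamma s)\geq s-\frac v2(1+\gamma+3\gamma^2).
\]
Therefore, whenever $b_n\|w\|_\infty\leq\gamma\leq1/4$,
\begin{equation}
P\{|X(w)|>s\}\leq A\exp\left\{-s+\tfrac12\|w\|_2^2(1+\gamma+3\gamma^2)\right\}.
\label{lin}
\end{equation}
This is trivially true for $s<0$ as well.

Next we build the chain. Since $\ell_{j-1}\geq\e\ell_j$ and $\ell_q\geq\e$,
\begin{equation}
\sum_{j=1}^q\ell_j^{-1}<1.
\label{sum}
\end{equation}
For $h>0$ let $r(\cdot\,;x,h)$ be the continuous function that equals $1$ to the left of $x-h$, equals $0$ to the right of $x+h$, and is linear in between. Let $r(\cdot\,;x,0)$ be the indicator of $(-\infty,x]$. Set $W=\lambda^{-2}$ and fix $k\in\{1,\ldots,n\}$. Put $x_0=k$ and $h_0=0$. For $1\leq j\leq q$ put $h_j=W\ell_j^{-4}$, and let $x_j$ be the largest integer multiple of $W\ell_j^{-5}$ not exceeding $k$. Write $r_j=r(\cdot\,;x_j,h_j)$.

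Two of these ramps with the same center differ by at most $1/2$. Moreover $|x_{j-1}-x_j|\leq h_j/\ell_j$. Hence
\[
\|r_{j-1}-r_j\|_\infty\leq\frac12+\frac1{2\ell_j},
\]
and $r_{j-1}-r_j$ vanishes outside $[k-2h_j,k+h_j]$. Define
\[
w_0=\lambda r_q,\qquad w_j=\lambda\left(r_q+\ell_j^2(r_{j-1}-r_j)\right),\quad1\leq j\leq q.
\]
With $p_j=\ell_j^{-2}$ for $j\geq1$ and $p_0=1-p_1-\cdots-p_q>0$, we have the convex combination
\begin{equation}
\lambda S(1,k)=X(\lambda r_0)=\sum_{j=0}^qp_jX(w_j).
\label{convex}
\end{equation}
Here $\|w_j\|_\infty\leq\lambda R_j$, where $R_0=1$ and $R_j=1+(\ell_j^2+\ell_j)/2\leq\ell_j^2$ for $j\geq1$. By (\ref{sum}),
\begin{equation}
\sum_{j=0}^qp_jR_j\leq\frac{q+3}{2}.
\label{R}
\end{equation}
Also $\|w_0\|_2^2\leq\lambda^2(k+W)=\lambda^2k+1$, and for $j\geq1$
\[
\|w_j\|_2^2\leq\|w_0\|_2^2+3h_j\lambda^2\ell_j^4\leq\lambda^2k+4.
\]

For $i\geq0$ let $\mathcal K_i$ be the set of $k\in\{1,\ldots,n\}$ with $iW\leq n-k<(i+1)W$. If $k\in\mathcal K_i$, then $\frac12\|w_j\|_2^2\leq L-i/2+2$. Taking $\gamma=b_n\lambda R_j\leq\beta$ and using (\ref{small}), we obtain
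\[
\tfrac12\|w_j\|_2^2(1+\gamma+3\gamma^2)\leq L-\frac i2+2+(L+2)(\gamma+3\gamma^2)\leq L-\frac i2+\delta R_j+6.
\]
Let $y_i=L+i/2-(q+3)\delta/2-12$, and put $z_0=0$ and $z_j=6\ell_j$ for $j\geq1$. By (\ref{lin}), for given $j$ and $k\in\mathcal K_i$ the inequality
\begin{equation}
|X(w_j)|\leq L-\frac i2+\delta R_j+6+y_i+z_j
\label{good}
\end{equation}
fails with probability at most $A\e^{-y_i-z_j}$. If it holds for all $j$, then (\ref{sum}), (\ref{convex}) and (\ref{R}) give $\lambda|S(1,k)|\leq2L$, that is, $|S(1,k)|\leq t$.

It remains to count the functions involved. As $k$ runs through $\mathcal K_i$, each $x_j$, $0\leq j\leq q$, is non-decreasing and takes at most $2\ell_j^5$ values. So there are at most $2\ell_q^5$ functions $w_0$. For $j\geq1$ the function $w_j$ is determined by $(x_{j-1},x_j,x_q)$, and by monotonicity this triple takes at most $6\ell_{j-1}^5=6\e^{5\ell_j}$ values. Consequently
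\[
P\Big\{\max_{k\in\mathcal K_i}|S(1,k)|>t\Big\}\leq A\e^{-y_i}\Big(2\ell_q^5+6\sum_{j=1}^q\e^{-\ell_j}\Big)\leq3A\ell_q^5\e^{-y_i}.
\]
We sum over $i$, noting that $\sum_{i\geq0}\e^{-i/2}<3$ and $9\e^{12}<\e^{15}$.
\end{proof}

To prove part (i) we may take $m=0$. Choose an integer $K\geq0$ with $\kappa_n\geq\frac12\log^*n-K$ for all $n$. Since $\kappa_n\geq1$, inequality (\ref{union}) takes care of any bounded range of $n$. So let $n$ be large, and put $q=\log^*n-2K-3\geq1$ and $\kappa=(q+3)/2$. Then
\[
2\leq\kappa\leq\min\{\kappa_n,(\log n)^2\}.
\]
As $\log^*\ell_q=2K+3$, the number $\ell_q$ exceeds $\e$ and is bounded in terms of $K$.
\smallskip

\noindent\textbf{Case 1.} Let $t\leq n^{7/10}$. By (\ref{small}),
\[
\frac{t^2}{2(n+\kappa_nb_nt)}\leq\frac{L}{1+\kappa b_n\lambda}\leq L-\kappa\delta+L(\kappa b_n\lambda)^2\leq L-\kappa\delta+1,
\]
so (\ref{max}) follows from Proposition \ref{Pup}.
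\smallskip

\noindent\textbf{Case 2.} Let $t>n^{7/10}$. The difference
\[
\frac{t^2}{2(n+b_nt)}-\frac{t^2}{2(n+2b_nt)}=\frac{b_nt^3}{2(n+b_nt)(n+2b_nt)}
\]
increases with $t$, and at $t=n^{7/10}$ it is asymptotic to $b_nn^{1/10}/2$. For large $n$ it thus exceeds $\log n$, and (\ref{max}) follows from (\ref{union}). This proves part (i).

\subsection*{Proof of part (ii)}

We begin with the peak. From now on $W$ is a power of $2$, and $U$ is uniform on $\{1,\ldots,W\}$. For $0\leq j\leq\log_2W$ let $I_j$ be the dyadic block of $2^{-j}W$ consecutive integers that contains $U$. For $j\geq1$ let $I_j'=I_{j-1}\setminus I_j$, and put $\varepsilon_j=1$ if $I_j'$ lies to the left of $U$ and $\varepsilon_j=-1$ otherwise. The $\varepsilon_j$ are independent symmetric signs. The random vectors
\[
\zeta_j=\varepsilon_j\,\frac{1_{I_j'}}{|I_j'|}\in\mathbb R^W
\]
have disjoint supports, with $\|\zeta_j\|_1=1$ and $\|\zeta_j\|_2^2=\|\zeta_j\|_\infty=2^j/W$.

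\begin{lem}
\label{Ldy}
For every $v\in\mathbb R^W$ and all real numbers $\theta_j$,
\[
\log E\exp\Big\{\sum_j\theta_j\langle v,\zeta_j\rangle\Big\}\leq\frac18+5\|v\|_\infty^2\sum_j\theta_j^2.
\]
\end{lem}

\begin{proof}
We use the standard device of compensating by the square of a bounded martingale. We may assume $\|v\|_\infty=1$. Let $\bar v_j$ be the average of $v$ over $I_j$, and let $2\Delta_j$ be its average over the left half of $I_{j-1}$ minus its average over the right half. Then $\bar v_{j-1}$ and $\Delta_j$ are functions of $\varepsilon_1,\ldots,\varepsilon_{j-1}$, and
\[
\bar v_j=\bar v_{j-1}-\varepsilon_j\Delta_j,\qquad\langle v,\zeta_j\rangle=\varepsilon_j\bar v_{j-1}+\Delta_j.
\]
Hence
\[
T_j:=\theta_j\langle v,\zeta_j\rangle-\frac{\bar v_j^2-\bar v_{j-1}^2}{8}=\theta_j\Delta_j-\frac{\Delta_j^2}{8}+\varepsilon_j\bar v_{j-1}\Big(\theta_j+\frac{\Delta_j}{4}\Big).
\]
Since $|\bar v_{j-1}|\leq1$ and $\log\cosh(x+y)\leq x^2+y^2$,
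\[
\log E\left(\e^{T_j}\mid\varepsilon_1,\ldots,\varepsilon_{j-1}\right)\leq\theta_j^2+\theta_j\Delta_j-\frac{\Delta_j^2}{16}\leq5\theta_j^2.
\]
Finally, $\sum_j\theta_j\langle v,\zeta_j\rangle\leq1/8+\sum_jT_j$.
\end{proof}

Given $B>0$, define $J_0=\lceil B/\sqrt W\rceil$ and $J_m=2^{10J_{m-1}}$. Let $q\geq0$ be an integer, with $4^{J_q}\leq W$ if $q\geq1$. The layers and the peak are
\begin{equation}
\xi_m=(1-2^{-m})\frac{B}{J_m}\sum_{J_m<j\leq2J_m}\zeta_j,\qquad\xi=\sum_{m=1}^q\xi_m.
\label{xi}
\end{equation}
Different layers use disjoint ranges of $j$. Thus, for $0\leq m\leq q$,
\begin{equation}
\|\xi_1+\cdots+\xi_m\|_2^2\leq\frac{B^2}{W}\sum_{j=1}^{2J_m}2^j\leq2J_m^24^{J_m}\leq16^{J_m}.
\label{l2}
\end{equation}
The first $U$ coordinates of $\zeta_j$ add up to $(1+\varepsilon_j)/2$. By the symmetry of the signs,
\begin{equation}
P\Big\{\sum_{i\leq U}\xi(i)\geq H\Big\}\geq\frac12,\qquad\text{where }H=\frac B2\sum_{m=1}^q(1-2^{-m}).
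\label{H}
\end{equation}
So the height of the peak grows linearly in $q$. The point of the next lemma is that its bound does not depend on $q$.

\begin{lem}
\label{Lpeak}
For every $v\in\mathbb R^W$,
\[
\log E\e^{\langle v,\xi\rangle}\leq\tfrac14\|v\|_2^2+B\|v\|_\infty+11.
\]
\end{lem}

\begin{proof}
Put $r=B\|v\|_\infty$. Let $m$ be the largest index in $\{1,\ldots,q\}$ with $J_m\leq r^2$, and $m=0$ if there is none. By Lemma \ref{Ldy},
\[
\log E\exp\Big\{\sum_{m<i\leq q}\langle v,\xi_i\rangle\Big\}\leq\frac18+5r^2\sum_{m<i\leq q}\frac1{J_i}\leq11.
\]
If $m=0$ we are done. Otherwise we bound the remaining layers pointwise. We have $\langle v,\xi_m\rangle\leq(1-2^{-m})r$, and by (\ref{l2})
\[
\langle v,\xi_1+\cdots+\xi_{m-1}\rangle\leq\tfrac14\|v\|_2^2+16^{J_{m-1}}.
\]
Since $J_{m-1}\geq m$, we have $16^{J_{m-1}}=2^{-J_{m-1}}\sqrt{J_m}\leq2^{-m}r$, and the lemma follows.
\end{proof}

We now attach the peak to a stretch of constant drift.

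\begin{prop}
\label{Plow}
Let $b>0$. For all large $n$ and all $n^{3/5}\leq t\leq n^{7/10}$ there is a symmetric random vector $Y\in\mathbb R^{2n}$, taking finitely many values and with $\|Y\|_\infty\leq n^{-1/10}$, that has the following two properties. For every $l\geq1$ and every $w\in\mathbb R^{2n}$ with at most $l$ non-zero coordinates,
\begin{equation}
\log E\e^{\langle w,Y\rangle}\leq\tfrac12\|w\|_2^2\,(1+b_l\|w\|_\infty).
\label{mgf}
\end{equation}
If $D$ is uniform on $\{1,\ldots,2n\}$ and independent of $Y$, then
\begin{equation}
\begin{split}
&P\Big\{D\leq n,\ \max_{0\leq k<n}|Y_D+\cdots+Y_{D+k}|>t\Big\}\\
&\qquad\geq\exp\Big\{-L+\frac\delta2(\log^*n-\log^*\delta-8)-20\Big\}.
\end{split}
\label{low}
\end{equation}
\end{prop}

\begin{proof}
All asymptotic statements below are uniform in $t$, and $n$ is large in terms of $b$ and $\nu$ only. Note that $n^{1/5}\leq2L\leq n^{2/5}$ and $\lambda\leq n^{-3/10}$.

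Let $W$ be the power of $2$ with $\lambda^{-2}/2<W\leq\lambda^{-2}$, and let
\[
B=\Big(1-\frac1{\log n}\Big)b_{\lceil n/2\rceil}L.
\]
Let $q$ be the largest $m\geq1$ with $J_m\leq\log\log n$, and $q=0$ if there is none. If $q\geq1$ then $4^{J_q}\leq(\log n)^2\leq W$, so $\xi$ is defined by (\ref{xi}). It satisfies
\begin{equation}
\|\xi\|_2^2\leq(\log n)^3,\qquad\|\xi\|_\infty\leq\frac{B(\log n)^2}{W}\leq n^{-1/10}.
\label{norms}
\end{equation}

To bound $q$ from below, observe that $y_m=10J_m$ satisfies $y_{m+1}=10\cdot2^{y_m}\leq\e^{y_m}$, because $y_m\geq10$. Also $B/\sqrt W\leq\sqrt2\,\delta$, so $y_0\leq10+15\delta\leq\exp(\exp(\exp\delta))$. Since $y_{q+1}>\log\log n$,
\[
\log^*n\leq\log^*y_{q+1}+2\leq\log^*y_0+q+3\leq\log^*\delta+q+6.
\]
We have $\lambda B=\delta(1-O(1/\log n))$ and $q\leq\log\log n$. Hence the height in (\ref{H}) satisfies
\begin{equation}
\lambda H\geq\frac{\lambda B}{2}(q-1)\geq\frac\delta2(q-2)\geq\frac\delta2(\log^*n-\log^*\delta-8).
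\label{gain}
\end{equation}

The drift will have length $n'=n-2W$ and slope $\mu=(t-H+1)/n'$. Put $L'=\mu^2n'/2$. From $0\leq H\leq b_nL\log\log n$ we get $H=O(tn^{-1/4})$ and $H^2=o(n)$. Moreover $1-1/L\leq n'/n\leq1$. Therefore $\mu\sim\lambda$, $\mu^2W\geq1/3$, and
\begin{equation}
L'=L\left(1+O(n^{-1/5})\right),\qquad L'\leq\frac{L-\lambda H+o(1)}{1-1/L}\leq L-\lambda H+2.
\label{Lprime}
\end{equation}

For $1\leq p\leq N:=\lfloor n'/W\rfloor$ let $u_p\in\mathbb R^{2n}$ equal $\mu$ on the coordinates in $(pW,pW+n']$ and $0$ elsewhere. Let $V_p$ be obtained from $u_p$ by writing $\xi$ into the $W$ coordinates immediately after this interval. Set $\eta=\e^{-L'-16}$, so that $N\eta<1$. Independently of $\xi$, choose $Y$ to be each of the $2N$ vectors $\pm V_p$ with probability $\eta/2$, and $0$ with the remaining probability. Then $Y$ is symmetric, takes finitely many values, and $\|Y\|_\infty\leq n^{-1/10}$.

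Suppose that the index $p$ is chosen, that $(p-1)W<D\leq pW$, and that the event in (\ref{H}) occurs. Then $D\leq n$ and the support of $Y$ lies in $[D,D+n-1]$. One of the partial sums starting at $D$ has absolute value at least $\mu n'+H>t$. Thus the left side of (\ref{low}) is at least
\[
N\eta\cdot\frac{W}{2n}\cdot\frac12\geq\frac\eta5,
\]
and (\ref{low}) follows from (\ref{gain}) and (\ref{Lprime}).

We turn to (\ref{mgf}). Write $x=\frac12\|w\|_2^2$ and $\Phi=x(1+b_l\|w\|_\infty)$. We must show that
\begin{equation}
\eta\sum_{p=1}^NE\left(\cosh\langle w,V_p\rangle-1\right)\leq\e^\Phi-1.
\label{goal}
\end{equation}

\noindent\textbf{Case 1.} Suppose that $l\geq n/2$ and $x\geq(1-1/\log n)L$. Then $x+B\|w\|_\infty\leq\Phi$. Put $d_p=\|w-u_p\|_2$, so that
\[
\langle w,u_p\rangle=x+L'-d_p^2/2.
\]
The vector $u_p$ vanishes on the $W$ coordinates that carry $\xi$, so the restriction of $w$ to them has Euclidean norm at most $d_p$. Lemma \ref{Lpeak} gives
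\[
E\e^{\langle w,V_p\rangle}\leq\exp\{\Phi+L'+11-d_p^2/4\}.
\]
If $p_0$ minimizes $d_p$, then
\[
4d_p^2\geq\|u_p-u_{p_0}\|_2^2=2\mu^2W|p-p_0|\geq\tfrac23|p-p_0|.
\]
Hence $\sum_p\e^{-d_p^2/4}\leq\sum_{j\in\mathbb Z}\e^{-|j|/24}\leq49$. The same reasoning applies to $-w$. So the left side of (\ref{goal}) is at most $49\e^{-5}\e^\Phi\leq\e^\Phi/2$, which suffices because $\Phi\geq1$.
\smallskip

\noindent\textbf{Case 2.} Suppose that $l<n/2$ or $x<(1-1/\log n)L$. We claim that for every $p$ and every value of $\xi$,
\begin{equation}
|\langle w,V_p\rangle|\leq x+L'-n^{1/6}.
\label{far}
\end{equation}
If $l<n/2$, the restriction of $V_p$ to the support of $w$ has squared norm at most $\mu^2n/2+(\log n)^3=(1+o(1))L$. Then $|\langle w,V_p\rangle|\leq x+(\frac12+o(1))L$, which implies (\ref{far}).

For the other alternative let $F=(2L'+(\log n)^3)^{1/2}$, so that $\|V_p\|_2\leq F$ by (\ref{norms}). If $x<(1-1/\log n)L$, then $F-\|w\|_2\geq\sqrt{2L}/(3\log n)$ by (\ref{Lprime}). Therefore
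\[
F\|w\|_2=x+\frac{F^2}{2}-\frac{(F-\|w\|_2)^2}{2}\leq x+L'+(\log n)^3-\frac{L}{9(\log n)^2},
\]
and (\ref{far}) follows from $L\geq n^{1/5}/2$.

Now use the inequalities
\[
\cosh s-1\leq\min\{1,s^2/2\}\e^{|s|},\qquad\min\{1,x\}\e^x\leq2(\e^x-1),
\]
together with (\ref{far}) and $\langle w,V_p\rangle^2/2\leq xF^2$. They bound the left side of (\ref{goal}) by
\[
2NF^2\e^{-n^{1/6}}(\e^x-1)\leq\e^x-1\leq\e^\Phi-1.\qedhere
\]
\end{proof}

We can now finish part (ii). For large $n$ the value $t_n=(2n^2/b_n)^{1/3}$ lies in the range of Proposition \ref{Plow}, and it gives $\delta=1$. By assumption there are integers $n_1<n_2<\cdots$, with $n_1$ as large as we please, such that
\begin{equation}
\tfrac12\log^*n_j-\kappa_{n_j}\geq j.
\label{nj}
\end{equation}
For $j\geq1$ let $Y^{(j)}$ be the vector of length $N_j=2n_j$ provided by the proposition for $(n_j,t_{n_j})$. Let $Y^{(0)}=0$, of length $N_0=1$.

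The states of our chain are the triples $(j,y,d)$, where $j\geq0$, $P\{Y^{(j)}=y\}>0$ and $1\leq d\leq N_j$. Define the probability distribution
\[
\pi(j,y,d)=2^{-j-1}N_j^{-1}P\{Y^{(j)}=y\}.
\]
If $d<N_j$, the chain moves from $(j,y,d)$ to $(j,y,d+1)$. If $d=N_j$, it moves to $(j',y',1)$ with probability proportional to $\pi(j',y',1)$. This chain is irreducible and has invariant law $\pi$. It is aperiodic because it can stay at $(0,0,1)$. Start it from $\pi$ and put $f(j,y,d)=y_d$. Then $|f|\leq n_1^{-1/10}$, and $Ef(Z_1)=0$ by symmetry.

The sequence $X_i=f(Z_i)$ reads off one block after another. Given the initial position $d$ and the types $j$ of all the blocks, these blocks are independent and are distributed as the corresponding $Y^{(j)}$. Applying (\ref{mgf}) in each block and then averaging, we obtain for all $m$, $n$ and $w\in\mathbb R^n$
\[
\log E\exp\Big\{\sum_{i=1}^nw_iX_{m+i}\Big\}\leq\tfrac12\|w\|_2^2\,(1+b_n\|w\|_\infty).
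\]
Replace $w$ by $\pm zw$, where $z=t/(\|w\|_2^2+b_n\|w\|_\infty t)$. Since $z\|w\|_2^2\leq t$, the right side is then at most $zt/2$. Markov's inequality gives (\ref{weight}) with $A=2$.

On the other hand, the first block has type $j$ with probability $2^{-j-1}$, and the initial position is then uniform and independent of the block. So for $n=n_j$ and $t=t_n$, inequality (\ref{low}) shows that
\[
P\{M(1,n)>t\}\geq2^{-j-1}\exp\left\{-L+\tfrac12\log^*n-24\right\}.
\]
The right side of (\ref{max}) is at most $C\e^{-L+\kappa_n\delta}=C\e^{-L+\kappa_n}$. In view of (\ref{nj}), inequality (\ref{max}) would force $C\geq2^{-j-1}\e^{j-24}$ for every $j$, which is impossible. This proves Theorem \ref{T1}.

\section{Proof of Theorem \ref{T2}}

We first check that
\begin{equation}
\e^{-L}\leq Q(n,t)\leq nA\e^{-L+\delta}.
\label{crude}
\end{equation}
The upper bound is (\ref{union}). For the lower one take $\mu>\lambda$. With probability $\e^{-\mu^2n/2}$ let $X_1=\cdots=X_n=\mu$, and otherwise let these variables vanish. Put $X_i=0$ for $i>n$. A weighted sum can exceed $s\geq0$ in absolute value only if $s<\mu\sqrt n\,\|w\|_2$, and in that case $\e^{-\mu^2n/2}\leq\exp\{-s^2/(2\|w\|_2^2)\}$. So (\ref{weight}) holds, and we let $\mu\downarrow\lambda$.

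By (\ref{crude}), formula (\ref{Q}) holds for any bounded range of $n$. It also holds when $b>0$, $n$ is large and $t>n^{7/10}$, since then $\delta\geq\log n$ and hence $\log^*n-\log^*\delta\leq1$. We may thus assume that $n$ is large and that $b=0$ or $t\leq n^{7/10}$. In particular (\ref{small}) holds.

For the upper bound let $q$ be the least positive integer with $\ell_q\leq\max\{\e^\e,\delta\}$. Then $\ell_q\geq\e$ and $\log\ell_q\leq\e+\delta$. If $q>1$, then $\ell_{q-1}>\delta$, so $\log^*n-(q-1)\geq\log^*\delta$. In all cases
\[
q\leq(\log^*n-\log^*\delta)^++1,
\]
and Proposition \ref{Pup} gives the upper bound in (\ref{Q}).

If $b=0$ or $t<n^{3/5}$, then $\delta\log^*n$ is bounded, and the lower bound follows from (\ref{crude}). It also follows from (\ref{crude}) if $\log^*n\leq\log^*\delta$. In the remaining case take $Y$ and $D$ from Proposition \ref{Plow}, extend $Y$ by zeros, and put $X_i=Y_{D+i-1}$. As before, (\ref{mgf}) implies (\ref{weight}), and (\ref{low}) is the required estimate. This proves Theorem \ref{T2}.
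\medskip

We close with two special cases, stated for general $a>0$.
\medskip

\noindent\textbf{Application 1.}
Let $b=0$, so that (\ref{weight}) is a Hoeffding-type inequality for weighted sums. For $n\geq16$ use Proposition \ref{Pup} with $\e\leq\ell_q\leq\e^\e$, and for $n<16$ use (\ref{union}). This gives, for all $n\geq1$ and $t\geq0$,
\[
P\{M(1,n)>t\}\leq\e^{29}A\exp\{-at^2/n\}.
\]
Thus (\ref{weight}) permits the choice $c=a$ in Theorem \ref{TKM} if and only if $b=0$.
\smallskip

\noindent\textbf{Application 2.}
Let $b>0$ and $\nu=0$, which is the classical Bernstein form, and fix $x>0$. Under (\ref{weight}), each of $|S(1,1)|,\ldots,|S(1,n)|$ exceeds $xn^{2/3}$ with probability at most $A\exp\{-ax^2n^{1/3}+abx^3\}$. For their maximum, Theorem \ref{T2} gives
\[
Q(n,xn^{2/3})=\exp\left\{-ax^2n^{1/3}+\tfrac12abx^3\log^*n+O(1)\right\}.
\]

\noindent\textbf{Remark.}
Theorem \ref{T1} concerns what can be deduced from tail bounds alone. We do not claim that the chain in part (ii) is geometrically ergodic, so the theorem does not exclude better maximal inequalities for the particular classes treated in \cite{Ad}, \cite{JSF} and \cite{MPR}.

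\end{document}
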